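# Sharp Limits of a Smoothing Method for Ramp Metering

Claude

*Autonomous unpublished manuscript*

***Abstract*— Replacing the 'min' operators of the Cell Transmission Model (CTM) by a square-root approximation with parameter $\epsilon$ turns ramp metering into a smooth optimal control problem. This paper determines the worst-case behavior of that method in the formulation of Gu et al., where off-ramp flows are prescribed and the density bounds are left unchanged. For $3n+3$ cells and $4m+1$ time steps, with $m$ odd, we construct a freeway on which the primal problem is a linear program, while the smoothed optimal delay converges with exact order $\alpha=2^{-nm}$. The smoothed problem is moreover infeasible for $4^{-1/\alpha}<\epsilon\le10^{-6}/(4m+1)$. Both results are the worst possible, up to a constant factor in $nm$. A six-cell variant has only non-optimal limits, so the published convergence theorem needs an additional hypothesis. We also show that smoothing can impose any system of integer polynomial inequalities on the controls. Hence every rational order in $(0,1)$ occurs, and the smoothed problem is strongly NP-hard even when the primal problem is a linear program. The instances meet density bounds with equality and use large ramp flows.**

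***Index Terms*— Cell transmission model, ramp metering, smooth approximation, convergence rate, computational complexity.**

## I. Introduction

RAMP metering relieves freeway congestion by storing vehicles on the on-ramps. Coordinated metering rates are often computed by minimizing the delay predicted by the Cell Transmission Model (CTM) [2]. In this model, each flow is a minimum of demand and supply terms, so the control problem is nonsmooth.

The minimum has been treated in three main ways. (i) It is relaxed to linear inequalities. In [3], this was shown to be exact under assumptions that include unobstructed on-ramps, and networks were treated in [4], [5]. (ii) It is encoded with binary variables [6], which is exact but costly. Related access control problems on multicommodity networks are NP-hard [7]. (iii) It is smoothed. In [1], Gu et al. used a square-root function known from complementarity problems [8]. Their Theorem 1 states that limits of smoothed optimal controls are optimal for the primal CTM. No rate was given. Since each flow changes by $O(\epsilon)$ and the primal problem is piecewise linear, an error of order $\epsilon$ might be expected.

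Rates are known for related problems. In [9], Hölder rates were obtained for smoothed complementarity constraints under regularity and second-order conditions. In [10], repeated squaring was used to give linear matrix inequalities with exponentially small error exponents. In [11], quantifier elimination was used to bound the convergence order of the semidefinite central path. These results do not determine the worst case for ramp metering. The slow examples have curved constraints from the start, whereas a freeway has fixed piecewise linear dynamics on a line. We know of no published worst-case rate for the smoothed CTM.

In this paper, we show that smoothing itself supplies the curvature. Away from the kinks, each cell holds back a flow of order $\epsilon^2$, whose coefficient is a rational function of the adjacent densities. A cell that is exactly full or empty in the primal model constrains the sign of a sum of these terms. This constraint does not fade as $\epsilon\to0$. For $I$ cells and $T$ steps, we obtain the following results.

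(i) The convergence order can be $2^{-\Omega(IT)}$, and feasibility can be lost until $\epsilon$ is doubly exponentially small in $IT$ (Theorem 1).

(ii) These bounds are sharp: the first among convergent instances, and the second among eventually feasible instances with data of bounded bit length (Theorem 2).

(iii) The smoothed feasible set can reproduce any system of integer polynomial inequalities on a cube, although the primal problem is a linear program (Theorem 3).

(iv) Theorem 1 of [1] fails on a freeway with six cells and five steps (Example 1).

Several tools are borrowed. Cumulative flows are used as in [5], the squaring chain follows the idea of [10], and Theorem 2 follows the method of [11]. Theorem 3 is a universality theorem in the spirit of [12]. It obtains products from inversions, as in [12], and crosses signals by means of sums, as in [13].

Section II states the model. Section III determines the worst convergence order, and Section IV studies the possible limits. Section V gives examples and a remedy, and Section VI concludes. The lemmas are proved in the Appendix.

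## II. Optimization Problem

### A. Primal and Approximate Models

Each cell has at most one on-ramp. For cell $i$ and step $t$, let $\rho_{i,t}$ be the density, $f_{i,t}$ the outflow, $q_{i,t}$ the ramp queue and $r_{i,t}$ the metering rate. Put $\mu=\epsilon/4$ and

$$\phi(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\mu^2}\Big).\tag{1}$$

The problem of [1] is

$$\min_r\ D^\epsilon=\Delta t\sum_{t=1}^T\sum_{i=1}^I\Big(\rho_{i,t}\Delta x_i-\frac{f_{i,t}\Delta x_i}{v_i}+q_{i,t}\Big),\tag{2}$$

$$\text{s.t. }\ \rho_{i,t+1}=\rho_{i,t}+\frac{\Delta t}{\Delta x_i}(f_{i-1,t}-f_{i,t}+r_{i,t}-s_{i,t}),\tag{3}$$

$$f_{i,t}=\phi\big(\phi(v_i\rho_{i,t},C_i),\ \phi(C_{i+1},w_{i+1}(\rho_{\max,i+1}-\rho_{i+1,t}))\big),\tag{4}$$

$$q_{i,t+1}=q_{i,t}+\Delta t\,(d_{i,t}-r_{i,t}),\tag{5}$$

$$0\le\rho_{i,t}\le\rho_{\max,i},\tag{6}$$

$$0\le q_{i,t}\le q_{\max,i},\qquad0\le r_{i,t}\le r_{\max,i}.\tag{7}$$

The data include the initial state, the inflow $f_{0,t}$, the ramp demands $d_{i,t}\ge0$ and the off-ramp flows $s_{i,t}\ge0$. They also include the parameters and density of the boundary cell $I+1$, which appears in (4).

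For $\epsilon=0$, we have $\phi=\min$, and the problem is called PCTM. For $\epsilon>0$, it is called APCTM. Let $F^\epsilon$ be the feasible set and $D^*(\epsilon)$ the optimal value. A control is *ramp-feasible* if it satisfies (5) and (7). This property does not depend on $\epsilon$.

### B. Reference Trajectories

In our constructions, $\Delta t=\Delta x_i=v_i=f_{0,t}=1$ and $w_i=w\in\{1/2,1\}$. Every cell has a ramp with $r_{\max,i}=16$ and $q_{\max,i}=Q\le1/4$.

By default, a ramp is *saturated*: $q_{i,1}=Q$ and $d_{i,t}\equiv16$, which forces $q_{i,t}\equiv Q$. To *open* it at time $t$, we set

$$d_{i,t-1}=d_{i,t}=16-Q,\qquad d_{i,t+1}=16+Q.$$

The last demand forces $q_{i,t+1}=0$ and $q_{i,t+2}=Q$, whereas $q_{i,t}$ may take any value in $[0,Q]$. Openings at least three steps apart are independent.

We choose reference densities $\bar\rho_{i,t}\in[0,12]$ and reference queues $\bar q_{i,t}\in[0,Q]$ that agree with the initial state. Unless stated otherwise, $\bar q=q$ wherever the queue is forced. Let $\bar f$ be the unsmoothed flows at $\bar\rho$, with $\bar f_{0,t}=1$, and define

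$$s_{i,t}=d_{i,t}+\bar f_{i-1,t}-\bar f_{i,t}-(\bar\rho_{i,t+1}-\bar\rho_{i,t})-(\bar q_{i,t+1}-\bar q_{i,t}).\tag{8}$$

We will have $0\le\bar f\le3$, so $s_{i,t}\ge0$ whenever $d_{i,t}\ge16-Q$.

Put $u=\bar q-q$ and $N_{i,t}=\sum_{t'<t}(f_{i,t'}-\bar f_{i,t'})$. Adding (3) and (5) gives

$$\rho_{i,t}=\bar\rho_{i,t}+N_{i-1,t}-N_{i,t}+u_{i,t}.\tag{9}$$

Consequently, with a constant $\bar D$,

$$D^\epsilon=\bar D-\sum_{t=1}^TN_{I,t}-\sum_{i=1}^IN_{i,T+1}.\tag{10}$$

### C. Held-Back Flow

The flow (4) across interface $i$ has four *entries*, arranged in two pairs. An entry is *active* if it is minimal at the reference densities. There will be one or two active entries.

The *ideal trajectory* is obtained by replacing each flow by its active entry, or by $\phi$ of its two active entries. Let $Y$ be the corresponding version of $N$. By (9),

$$Y_{i,t+1}=\begin{cases}Y_{i-1,t}+u_{i,t}&\text{first entry active (free flow)},\\ Y_{i,t}&\text{a capacity active},\\ (1-w)Y_{i,t}+w(Y_{i+1,t}-u_{i+1,t})&\text{last entry active (congestion)}.\end{cases}\tag{11}$$

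With two active entries, $Y_{i,t+1}$ is $\phi$ of the two corresponding values. For $i=I$, the last entry is prescribed and behaves like a capacity.

Lemma 2 (see Appendix) shows that $N=Y+O(T\mu^2)$ when the entries are well separated. Suppose that a single entry $a$ is active, that its partner is $a'$, and that the smaller entry of the other pair is $b$. The lemma then shows that the flow falls short of its active entry by $\mu^2h+O(T\mu^4)$, where

$$h=\frac1{a'-a}+\frac1{b-a}\tag{12}$$

is evaluated on the ideal trajectory. We call this shortfall the *held-back flow*.

## III. Convergence Order

### A. Construction

Let $n\ge1$, let $m\ge1$ be odd, and put $I=3n+3$ and $T=4m+1$. Take $w=1$, $Q=1/4$ and $\rho_{\max,i}=6$. The cells $2,5,\ldots,3n+2$ have capacity 2 and are called *stores*. The other cells have capacity 1. The boundary cell has capacity $1/4$, and its density is $23/4$ at $t=1$ and 3 afterwards.

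The first $4m$ steps form $m$ rounds of four steps. Table I gives the reference densities in odd rounds. Even rounds are mirror images, in which cell $i$ has 6 minus the tabulated density of cell $I+1-i$. At time $T$, cell 1 has reference density $1/2$, and the other cells are as in step 3 of Table I.

TABLE I. Reference Densities in an Odd Round ($1\le k\le n$)

| Cell | Step 1 | Step 2 | Step 3 | Step 4 |
|---|---|---|---|---|
| $1$ | 3 | 3 | 3 | 3 |
| $2$ | 1/2 | 59/13 | 3 | 6 |
| $3k$ | 3 | 3 | 3 | 3 |
| $3k+1$ | 11/2 | 11/2 | 11/2 | 11/2 |
| $3k+2$ | 1/2 | 14/3 | 3 | 6 |
| $I$ | 11/4 | 3 | 3 | 3 |

The controller has three kinds of freedom.

1. For $1\le k\le n$, ramp $3k+1$ is opened at step 2 of each odd round, with $\bar q=Q$. Ramp $3k$ is opened at step 2 of each even round, with $\bar q=0$. Thus $u=x$ or $u=-x$, respectively, for a free *opening variable* $x\in[0,1/4]$.
2. Ramp 1 has $q_{1,1}=0$, $d\equiv16$ and $\bar q\equiv0$. Its queue $z_t=q_{1,t}$ is any nondecreasing sequence in $[0,1/4]$ that starts at zero.
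3. Ramp $I$ has $q_{I,1}=Q$, $d\equiv0$ and $\bar q\equiv Q$, so its queue is nonincreasing. Put $z'_1=0$ and $z'_t=\mu+Q-q_{I,t}$ for $t\ge2$. Formula (8) gives $s_{I,t}\in\{0,3/4\}$.

All data belong to a fixed finite set of rational numbers.

### B. Lower Bound

*Theorem 1: Let $\alpha=2^{-nm}$. The instance above has the following properties.*

*(i) For $\epsilon=0$, every ramp-feasible control is feasible and $D^0=\bar D+z_T$. Thus PCTM is a linear program.*

*(ii) APCTM is infeasible whenever $4^{-1/\alpha}<\epsilon\le10^{-6}/T$.*

*(iii) For all sufficiently small $\epsilon>0$, APCTM is feasible and*

$$\epsilon^\alpha/6\le D^*(\epsilon)-D^*(0)\le47\epsilon^\alpha.$$

*Proof:* Let $0\le\epsilon\le10^{-6}/T$, and fix a ramp-feasible control.

*1) Ideal trajectory:* The exit has two active entries equal to $1/4$ at $t=1$, and it is at capacity afterwards. Hence $Y_{I,t}=-\mu$ for $t\ge2$.

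Consider an odd round. Both interfaces of a store are at capacity, except that the outflow is free at step 1 and the inflow is congested at step 4. By (11), their values of $Y$ remain zero. Therefore cells 1 and $I$ deviate from their reference densities by $-z_t$ and $z'_t$.

For $1\le k\le n$, interface $3k$ is congested throughout the round. Its value of $Y$ is $-x$ at step 3 and zero at the other steps, where $x$ is the opening variable of ramp $3k+1$. Thus cell $3k+1$ has ideal density $11/2+x$ at step 2 and $11/2-x$ at step 3. Cell $3k$ has ideal density $3+x$ at step 3. There are no other deviations.

The substitution $\rho_i\mapsto6-\rho_{I+1-i}$, $u_i\mapsto-u_{I+1-i}$ reverses the order of the interior interfaces and of their four entries, and so preserves (4). Even rounds are therefore mirror images of odd rounds, with $z$ and $z'$ exchanged. At time $T$, interface 1 is free, so $Y_{1,T+1}=-z_T$.

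Every inactive entry exceeds the active ones by at least $1/4$. Lemma 2 and (10) give

$$D^\epsilon=\bar D+z_T+T\mu+O((I+T)T\mu^2).\tag{13}$$

For $\epsilon=0$, the true and ideal trajectories coincide, which proves (i). For $\epsilon>0$, constraint (6) can fail only in a store at step 4, since all other ideal densities lie in $[1/4,23/4]$.

*2) Constraints created by smoothing:* Consider a store in an odd round. Its free outflow at step 1 removes all earlier deviation from its reference density. Its density at step 4 is therefore exactly 6, plus the flow held back at its exit during steps 1–3, minus the flow held back at its entrance during those steps. The second part of Lemma 2 applies to these six flows.

Define

$$\lambda(x)=\frac1{2-x}-\frac12,\qquad\kappa(x)=\frac1{9/2+x}+\frac1{9/2-x}-\frac49=\frac{16x^2}{9(81-4x^2)}.$$

On $[0,1/3]$, we have $x/4\le\lambda(x)\le x/3$ and $x^2/46\le\kappa(x)\le x^2/45$. In the next formulas, time subscripts denote steps within the round. If the cell after the store deviates by $e_t$, the coefficients (12) at the exit sum to

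$$\frac83+\Big(1+\frac1{2-e_2}\Big)+\Big(1+\frac1{2-e_3}\Big)=\frac{17}3+\lambda(e_2)+\lambda(e_3).$$

At the entrance of store $3k+2$, with $k\ge1$, they sum to

$$\Big(\frac29+1\Big)+\Big(\frac1{9/2+x}+3\Big)+\Big(\frac1{9/2-x}+1\Big)=\frac{17}3+\kappa(x).$$

At the entrance of store 2, they sum to

$$1+\frac{13}6+1+\sum_{t=1}^3\frac1{2-z_t}=\frac{17}3+\sum_{t=1}^3\lambda(z_t).$$

Put $(a,b)=(z',z)$ in odd rounds and $(a,b)=(z,z')$ in even rounds. Number the opening variables of the round $x_1,\ldots,x_n$, starting from the end of the freeway that carries $a$. The control is feasible if and only if, in every round,

$$\lambda(a_2)+\lambda(a_3)\le\kappa(x_1)+E,\tag{14}$$

$$\lambda(x_k)\le\kappa(x_{k+1})+E,\qquad1\le k<n,\tag{15}$$

$$\lambda(x_n)\le\lambda(b_1)+\lambda(b_2)+\lambda(b_3)+E.\tag{16}$$

Each $E$ is a separate remainder depending on the control, and $|E|\le6\cdot13000\,T\mu^2\le\mu/20$.

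*3) Every feasible control is far from optimal:* List all opening variables, round by round, as $y_1,\ldots,y_{nm}$, and put $y_0=\epsilon$. We prove by induction that $y_l\ge\epsilon^{2^{-l}}$. If this holds for $l$, then $|E|\le y_l/80$.

If $y_l$ and $y_{l+1}$ belong to the same round, (15) gives $y_{l+1}^2/45\ge y_l/4-y_l/80$.

If $y_l$ ends a round, then (16) and the monotonicity of $b$ give

$$b_3\ge3\lambda(b_3)\ge y_l/5.\tag{17}$$

In the next round, it follows that $a_3\ge a_2\ge y_l/5$. This also holds for $l=0$, because $z'_2\ge\mu$. Then (14) gives $y_{l+1}^2/45\ge y_l/10-y_l/80$.

In both cases $y_{l+1}^2\ge y_l$, which completes the induction. Since $y_{nm}\le1/4$, feasibility requires $\epsilon^\alpha\le1/4$. This proves (ii). The last round is odd, so (17) gives $z_T\ge\epsilon^\alpha/5$. Together with (13), this proves the lower bound in (iii).

*4) A feasible control:* Now define $y_0=\mu$ and $y_{l+1}=\sqrt{46y_l}$. This sequence increases, and $y_{nm}\le46\epsilon^\alpha\le1/4$ for small $\epsilon$. Use $y_1,\ldots,y_{nm}$ as the opening variables. At step 2 of round $j$, raise $b$ to $y_{jn}$, and otherwise leave the two end queues unchanged.

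In round $j$, we then have $a_2=a_3=y_{(j-1)n}$. Since $\kappa(y_{l+1})\ge y_l\ge2y_l/3+\mu/20$, conditions (14) and (15) hold. Condition (16) holds because $b_2=b_3=x_n\ge\mu$. Finally, $z_T=y_{nm}$, so (13) gives the upper bound in (iii). ∎

### C. Matching Upper Bound

Since $nm=(I-3)(T-1)/12\ge IT/30$, the next result shows that Theorem 1 is sharp in both the length and the horizon.

*Theorem 2: There is an absolute constant $c$ such that every instance of (2)–(7) has the following properties.*

*(i) Suppose that $D^*(\epsilon)\to D^*(0)<\infty$. Then either $D^*(\epsilon)=D^*(0)$ for all small $\epsilon$, or $|D^*(\epsilon)-D^*(0)|=\Theta(\epsilon^\alpha)$ for a rational $\alpha\ge2^{-cIT}$.*

*(ii) Suppose that each datum is a rational number of at most $\beta$ bits, and that APCTM is feasible for arbitrarily small $\epsilon>0$. Then it is feasible whenever $0<\epsilon<2^{-\beta2^{cIT}}$.*

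*Proof:* We use the following case of [14, Theorem 14.16]. An existential formula over the reals with $\nu$ quantified variables, at most two free variables and polynomials of degree at most two has a quantifier-free equivalent of degree $2^{O(\nu)}$. If the input coefficients are integers of $\beta$ bits, the output coefficients have $\beta2^{O(\nu)}$ bits.

The relation $y=\phi(a,b)$ is equivalent to $(a-y)(b-y)=\epsilon^2/16$, $y\le a$ and $y\le b$. Hence the set of pairs $(\epsilon,\zeta)$ with $\epsilon>0$ and $\zeta\ge g(\epsilon):=D^*(\epsilon)-D^*(0)$ is defined by such a formula with $\nu=O(IT)$.

The graph of $g$ lies on the boundary of this set. So, for small $\epsilon$, it lies in the zero set of one nonzero polynomial of degree $2^{O(IT)}$. If $g$ is not eventually zero, its Puiseux expansion gives $|g|=\Theta(\epsilon^\alpha)$ with rational $\alpha>0$. Two distinct monomials $\epsilon^j\zeta^k$ and $\epsilon^{j'}\zeta^{k'}$ of the polynomial must have the same order along the graph. Thus $\alpha=(j-j')/(k'-k)\ge2^{-O(IT)}$, proving (i).

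For (ii), apply the same result to the set of $\epsilon$ with $F^\epsilon\ne\emptyset$. By Cauchy's root bound, the resulting nonzero integer polynomials have no root in $(0,2^{-\beta2^{cIT}})$. Feasibility is therefore constant on this interval. ∎

## IV. Limits of the Approximate Model

We now show that smoothing can create arbitrary polynomial constraints. The construction computes with perturbations that travel along the freeway at the free-flow speed.

### A. Linear Operations

Take $w=1/2$, $C_i=3$ for odd $i$, $C_i=4$ for even $i$, and $\rho_{\max,i}=3C_i$. The fundamental diagrams are triangular. Let $Q=2\eta$, where $\eta=2^{-k}$ and $k\ge6$. The boundary density and all reference densities equal 1 unless stated otherwise.

At time $t$, *slot* $j$ has the value $X_j=Y_{j+t,t}$, and *its cell* is cell $j+t+1$. This cell has ideal density $\bar\rho+X_j-X_{j+1}+u$, and its outflow determines the next value of slot $j$. In free flow, every slot keeps its value.

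Table II lists the operations obtained from (11) by changing one cell for one step. A kick uses $\bar q=\eta$. In a *free* kick the ramp is opened, so $u\in[-\eta,\eta]$ is arbitrary. In a *fixed* kick it stays saturated, so $u=-\eta$.

TABLE II. Operations at Slot $j$, Whose Cell Has Capacity $C$

| Operation | $\bar\rho$ | Effect |
|---|---|---|
| kick | 1 | $X_j\leftarrow X_j+u$ |
| tie | 3 | $X_j\leftarrow\phi(X_j,X_{j+1})$ |
| copy | 5 | $X_j\leftarrow X_{j+1}$ |
| mean | $3C-1$ | $(X_{j-1},X_j)\leftarrow((X_j+X_{j+1})/2,\ X_{j+1})$ |
| upper test | $3C$ | as for mean, and (6) reads $X_j\le X_{j+1}$ |
| lower test | 0 | no change, and (6) reads $X_j\ge X_{j+1}$ |

Operations are separated by idle steps. At the reference densities, inactive entries exceed active ones by at least $1/2$. We will ensure that $|X_j|\le1/50$ for every ramp-feasible control, so that Lemma 2 applies. Then only the tests restrict feasibility, and each imposes its tabulated inequality with an error $O(T\mu^2)$.

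We maintain a *word* of values in consecutive slots, with zeros to its left. Slots to its right are ignored. A value is duplicated by copying it and everything before it one slot to the left, starting from the left end. A value is deleted by shifting everything after it one slot to the left. With temporary duplicates, the following steps leave the rest of the word intact.

1. *Lowering:* A tie on $(A,A)$ replaces the first copy by $A-\mu$.
2. *Averaging:* A mean turns $(A,A,A,B)$ into $(A,(A+B)/2,B,B)$. So an average can be inserted between any two neighbors.
3. *Comparing:* For neighbors $A,B$, apply an upper test to $(A-\mu,B)$ and a lower test to $(A,B-\mu)$. This imposes $|A-B|\le\mu$, with an error $O(T\mu^2)$.
4. *Exchanging:* Form $(A,A,B,B)$ and give each outer value three free kicks, obtaining $(A',A,B,B')$. Insert the three averages and delete $A$ and $B$. Compare the middle average with the other two, and delete the averages. The result is $(A',B')$, subject to $|A'-B|\le2\mu$ and $|B'-A|\le2\mu$, with errors $O(T\mu^2)$.

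### B. A Nonlinear Test

Suppose that the word begins with a value $U$ in slot $j+1$, and that no operation has yet been applied at a slot $\le j$. Wait until the cell of slot $j$ has capacity 4. A *probe* consists of three consecutive steps.

1. The cells of slots $j-2,j-1,j$ have reference densities $2,2,5$. Slot $j+1$ receives a free kick, which changes $U$ to a value $V$. Meanwhile slot $j$ copies $U$.
2. The cells of the same slots have reference densities $2,1,5$. Slot $j$ copies $V$.
3. An upper or lower test is applied at slot $j-2$.

Slots $j-2$ and $j-1$ are in free flow with value zero until the test. The tested density therefore deviates from its bound by the total flow held back in slot $j-1$, minus the total held back in slot $j-2$.

Before the probe, both slots have $h=1/2+1/3$ at every step. In each of steps 1 and 2, slot $j-2$ has $h=3/2$. The entries for slot $j-1$ in these steps are

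$$\Big(2,\,3;\ 4,\,\frac{7+U}2\Big)\quad\text{and}\quad\Big(1-U,\,4;\ 3,\,2+\frac{V-U}2\Big).$$

By (12), they give $h=1+2/(3+U)$ and $h=1/(3+U)+2/(2+U+V)$. All separations required by Lemma 2 hold. The deviation is thus $\mu^2(\Psi+O(T^2\mu^2))$, where

$$\Psi=\frac3{3+U}+\frac2{2+U+V}-2=-\frac{3P(U,V)}{(3+U)(2+U+V)},$$

$$P(U,V)=(1+2U/3)(1+U+V)-1.\tag{18}$$

For $\epsilon>0$, the probe imposes $P\ge0$ or $P\le0$, as we choose, with an error $O(T^2\mu^2)$. For $\epsilon=0$, it imposes nothing.

### C. Polynomial Constraints

Let $p_1,\ldots,p_\ell\in\mathbb Z[x_1,\ldots,x_n,\tau]$. Their *size* $\sigma$ is $n+\ell$ plus the sum, over all their terms, of $|\text{coefficient}|\cdot(1+\text{degree})$.

*Theorem 3: In time polynomial in $\sigma$, one can construct an instance, an affine map $r\mapsto x(r)\in[-1,1]^n$ on its ramp-feasible controls, and positive integers $1/\eta,\Lambda,K$ bounded by a polynomial in $\sigma$, with the following properties.*

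*(i) The set $F^0$ is a polytope, $x(F^0)=[-1,1]^n$, and $D^0=\bar D-\eta x_1$ on $F^0$.*

*(ii) For $0<\epsilon\le1/K$ and $\tau=\Lambda\epsilon$, within the cube $[-1,1]^n$,*

$$\{x:p_l(x,\tau)\ge0\ \ \forall l\}\subseteq x(F^\epsilon)\subseteq\{x:p_l(x,\tau)\ge-\tau\ \ \forall l\},\tag{19}$$

*and $|D^\epsilon-\bar D+\eta x_1|\le K\epsilon^2$ on $F^\epsilon$.*

*Proof:* Lemma 3 (see Appendix) converts the polynomials into a system with at most $G=O(\sigma(k+\log\sigma))$ variables and conditions. The conditions have the forms

$$y_a+y_b=y_c+y_d,\tag{20}$$

$$\pm P(\eta y_a,\eta y_b)\ge0.\tag{21}$$

The variables include $x_1,\ldots,x_n$ and the constants $0,-1,-\tau$. The pairs in (21) are disjoint pairs of auxiliary variables. We represent a variable $y$ by the value $\eta y$.

*1) Construction:* Build a word from right to left, beginning with $\eta x_1$. An ordinary variable is created by a free kick on the next zero slot. This defines $x(r)$. The constant $-1$ is created by a fixed kick. The constant $-\tau$ is created by lowering a zero $M$ times, so that $\Lambda=M/(4\eta)$.

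For a pair in (21), create $U=\eta y_a$, duplicate it, and apply a probe, which creates $V=\eta y_b$. This probe acts three slots beyond the previous left end of the word. Earlier operations reach at most two slots beyond that end, so its precondition holds.

Next, make one copy of each value for every occurrence in (20), and delete the rest, except for one copy of $\eta x_1$ at the right end. Sort the at most $4G$ copies by exchanges of neighbors, so that the four terms of each equation are consecutive. Each copy takes part in at most $4G$ exchanges. For each equation, replace its two sides by their averages and compare them.

Finally, delete everything except the reserved $\eta x_1$, and clear the slots to its right by copying zeros from the right. Include three idle steps at each end of the horizon. Number the slots used $1,\ldots,L$, and take $I=L+T+2$, so that no nonzero value reaches the exit. By (10) and Lemma 2,

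$$D^\epsilon=\bar D-\eta x_1+O((I+T)T\mu^2).\tag{22}$$

*2) Parameters:* There are $O(G^2)$ kicks, whatever the value of $M$. Choose $k=O(\log\sigma)$ so that their number times $\eta$ is at most $1/100$. Then $|X_j|\le1/100+T\mu$ for every ramp-feasible control.

Next take $M=\lceil c\sigma^2G/\eta\rceil$, with a large absolute constant $c$. Now $I$ and $T$ are polynomial in $\sigma$. Last, choose a polynomially bounded $K$ that covers the error in (22). Make it so large that $\epsilon\le1/K$ implies $\epsilon\le10^{-6}/T$, $\tau\le1$ and $\mu\le\eta$, and that all test and probe errors are at most $\mu/100$.

*3) The primal problem:* For $\epsilon=0$, the true and ideal trajectories coincide. They are affine in the control, because ties are applied only to identical values. Comparisons are equations, and probes impose nothing. Lemma 3(a) supplies a feasible control for every $x$. This proves (i).

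*4) The second inclusion:* Let $r\in F^\epsilon$. Each exchange changes a copy by at most $3\mu$. Hence the created variables, which lie in $[-2,2]$, satisfy (20) with error $e=O(G\mu/\eta)$ and (21) with error at most $\eta e$. Lemma 3(b) gives

$$p_l(x,\tau)\ge-O(\sigma^2G\mu/\eta^2)\ge-M\mu/\eta=-\tau.$$

*5) The first inclusion:* Suppose that all $p_l(x,\tau)\ge0$, and take the assignment of Lemma 3(a). In each probe, move $V$ by $\mu/4$ in the favorable direction. Since $\partial P/\partial V=1+2U/3$, each condition (21) then has a margin of at least $\mu/5$.

Perform all exchanges exactly. The kicks suffice, because $|V-U|\le3\eta/4+\mu/4\le\eta$ and exchanged values differ by at most $3\eta$. Every comparison involves values that differ by at most $\mu/2$. All tests are therefore passed, and $x\in x(F^\epsilon)$. ∎

*Corollary 1: The following hold even for instances on which PCTM is a linear program.*

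*(i) Every nonempty subset of $[-1,1]^n$ defined by finitely many non-strict integer polynomial inequalities is the Hausdorff limit of $x(F^\epsilon)$ for some instance.*

*(ii) Every rational $\alpha\in(0,1)$ occurs as an exact order, $D^*(\epsilon)-D^*(0)=\Theta(\epsilon^\alpha)$.*

*(iii) With $\epsilon$ part of the input, APCTM is strongly NP-hard, even when it is known to be feasible.*

*Proof:* Part (i) follows from (19) and compactness.

For (ii), write $\alpha=a/b$ and take $p_1=1-x_1-x_2^{2a}$ and $p_2=x_2^{2b}-2\tau$. By (19), the least value of $1-x_1$ on $F^\epsilon$ lies between $\tau^\alpha-\tau$ and $(2\tau)^\alpha$ for small $\epsilon$. Now apply (22).

For (iii), take a 3-SAT formula in $x_2,\ldots,x_n$, with literals represented by $\pm x_i$. Let the polynomials $g_l$ be $x_i^2-1$ for each variable, and one plus the sum of the three literals for each clause. Put $p_l=x_1g_l$. The choice $x_1=0$ shows that APCTM is feasible.

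If the formula is satisfiable, $x_1=1$ is attainable. Otherwise, at every point of the cube, either some $|x_i|\le1/2$ with $i\ge2$, or some clause has all its literals below $-1/2$. Hence some $g_l\le-1/2$, and (19) forces $x_1\le2\tau$.

Choose an inverse polynomial $\epsilon\le1/K$ with $\tau\le1/4$ and $K\epsilon^2\le\eta/8$. Then $D^*(\epsilon)\le\bar D-3\eta/4$ exactly when the formula is satisfiable. All freeway data are bounded multiples of $\eta$, so the hardness is strong. ∎

## V. Examples and a Remedy

### A. Example 1

*1) Scenario:* Take the instance of Section III with $n=m=1$, so that $I=6$ and $T=5$. Change the reference density of cell 5 at step 2 from $14/3$ to $5-1000/2999$. This lowers one coefficient $h$ by $10^{-3}$, and so adds $10^{-3}$ to the left side of (14).

*2) Results:* Let $0<\epsilon\le2\cdot10^{-7}$. The control with $a_2=a_3=\mu$ and $x_1=b_2=b_3=1/4$ is feasible, because $\kappa(1/4)\ge1/736$. Every feasible control has $x_1^2/45\ge10^{-3}$, so $x_1>1/5$. By (17), it has $z_T>1/25$. In contrast, every optimal control of PCTM has $z_T=0$.

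Thus APCTM has optimal controls for all small $\epsilon$, but none of their limit points is optimal for PCTM. This contradicts [1, Theorem 1]. Inequality (45) in its proof needs an optimal primal control to be a limit of controls in $F^\epsilon$. That property is taken from the second half of [1, Lemma 2], whose proof is omitted there, and it fails here.

### B. Example 2

*1) Scenario:* The experiments in [1] use $\epsilon=10^{-8}$, and the first has 26 cells and a prediction horizon of 33 steps. We apply Theorem 1 within these sizes.

*2) Results:* With $n=4$ and $m=1$, there are 15 cells and five steps, and APCTM is infeasible at $\epsilon=10^{-8}$. With $n=m=7$, there are 24 cells and 29 steps. The order is then $2^{-49}$, and APCTM is infeasible for every $\epsilon$ between $10^{-3\cdot10^{14}}$ and $10^{-8}$.

### C. Widening the Density Bounds

A standard modification restores a linear rate whenever PCTM is feasible. The flow function is Lipschitz, and smoothing changes it by at most $\epsilon/2$. Each instance therefore has a constant $B$ such that smoothing changes every density by at most $B\epsilon$, uniformly in the control.

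Widen both bounds in (6) by $B\epsilon$. Every control in $F^0$ is then feasible. Conversely, every feasible control violates the primal density bounds by at most $2B\epsilon$. A set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz [15], so such a control lies within $O(\epsilon)$ of $F^0$. The modified optimal value is thus $D^*(0)+O(\epsilon)$, with a constant depending on the instance.

## VI. Conclusion

With unchanged density bounds, the square-root smoothing of the CTM need not converge to an optimal control. When its value does converge, the worst order is $2^{-\Theta(IT)}$ for the sizes covered by Theorem 1. Smoothing can also turn a linear program into a strongly NP-hard problem. A general guarantee of fast convergence therefore needs a regularity hypothesis or a change such as widened bounds.

Our instances are degenerate, and their ramp flows exceed the mainline capacity, so they do not contradict the experiments in [1]. It remains open whether the same behavior occurs when off-ramp flows are fixed fractions of the mainline flow.

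## Appendix

Lemmas 1 and 2 estimate the held-back flow. Lemma 3 supplies the system used in Theorem 3. The function $\phi$ is nondecreasing in both arguments and commutes with the addition of a constant. It is therefore nonexpansive in the maximum norm.

*Lemma 1: Let $f=\phi(\phi(a,a'),\phi(b,b'))$, where $b\le b'$, and let $\gamma>0$ and $0\le\mu\le\gamma/2$.*

*(a) If $a'-a\ge\gamma$ and $b-a\ge\gamma$, then $0\le a-f\le3\mu^2/\gamma$.*

*(b) If also $b'-b\ge\gamma$, then $|a-f-\mu^2h|\le7\mu^4/\gamma^3$, with $h$ as in (12).*

*(c) If two entries exceed each of the other two by at least $\gamma$, then $f$ is within $3\mu^2/\gamma$ of $\phi$ of the two smaller entries.*

*Proof:* For $x\le y$, the number $\delta=x-\phi(x,y)\ge0$ satisfies $\delta(y-x+\delta)=\mu^2$. Hence $\delta\le\mu$ and $\delta(y-x)\le\mu^2$.

Put $\delta_1=a-\phi(a,a')$, $\delta_2=b-\phi(b,b')$ and $\delta_3=\phi(a,a')-f$. In (a), the arguments of the outer $\phi$ differ by at least $\gamma/2$. So $\delta_1\le\mu^2/\gamma$ and $\delta_3\le2\mu^2/\gamma$, which proves (a).

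In (b), we also have $\delta_2\le\mu^2/\gamma$, and

$$\delta_1=\frac{\mu^2}{a'-a+\delta_1},\qquad\delta_3=\frac{\mu^2}{b-a+\delta_1-\delta_2+\delta_3}.$$

Removing the terms $\delta_i$ from the denominators causes errors of at most $\mu^4/\gamma^3$ and $6\mu^4/\gamma^3$, respectively.

In (c), if the two smaller entries form a pair, the outer arguments again differ by at least $\gamma/2$. Otherwise, each inner value is within $\mu^2/\gamma$ of its smaller entry, and nonexpansiveness applies. ∎

*Lemma 2: In the setting of Section II-B, let $0\le\epsilon\le10^{-6}/T$. Suppose that, on the ideal trajectory, every inactive entry exceeds every active entry of the same flow by at least $1/6$. Then*

$$|N_{i,t}-Y_{i,t}|\le24(t-1)\mu^2,\qquad1\le t\le T+1.$$

*If a flow has one active entry, and the ideal entries of the other pair differ by at least $1/6$, then its held-back flow is within $13000\,T\mu^4$ of $\mu^2h$.*

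*Proof:* The first bound holds at $t=1$. Suppose that it holds at $t\le T$. By (9), the true and ideal differences between entries then agree within $96T\mu^2\le1/24$. Hence Lemma 1 applies to the true entries with $\gamma=1/8$.

It follows that $N$ obeys the recursion for $Y$ with an additional error of at most $24\mu^2$. Each rule in (11), and $\phi$ of two such rules, is nonexpansive in the maximum norm. This proves the bound at $t+1$.

For the second claim, Lemma 1(b) has a remainder of at most $3584\mu^4$. Passing from true to ideal entries changes each of the two fractions in $h$ by at most $48\cdot96\,T\mu^2$. The total error is at most $(3584+9216T)\mu^4$. ∎

*Lemma 3: Let $p_1,\ldots,p_\ell$ have size $\sigma$, and let $\eta=2^{-k}$ with $k\ge6$. In time polynomial in $\sigma$ and $k$, one can construct a system (20), (21) with $O(\sigma(k+\log\sigma))$ variables and conditions. Its variables are $x_1,\ldots,x_n$, the constants $0,-1,-\tau$, and auxiliary variables. The pairs in (21) are disjoint and auxiliary. For every $(x,\tau)\in[-1,1]^{n+1}$, the following hold.*

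*(a) Some assignment in $[-1,1]$ satisfies (20) and has $|y_a-y_b|\le3/4$ in every pair. If all $p_l(x,\tau)\ge0$, it also satisfies (21).*

*(b) If an assignment in $[-2,2]$ satisfies (20) with error at most $e$ and (21) with error at most $\eta e$, then $p_l(x,\tau)\ge-O(\sigma^2e/\eta)$ for every $l$.*

*Proof:* With the constant zero, (20) expresses copying, addition, subtraction and halving. We first add the operation

$$\psi(A)=-A/(1+\eta A).$$

To impose $B=\psi(A)$, introduce two new pairs, one for each sign in (21). Require $y_a=A+A/2$ and $y_a+y_b=B$ in each pair. By (18), the two conditions together state that $(1+\eta A)(1+\eta B)=1$, as required. If $|A|\le1/8$, then $|B|\le1/7$ and $|y_a-y_b|=|3A-B|<3/4$. Under the errors allowed in (b), we obtain $B=\psi(A)+O(e)$.

Direct substitution gives

$$\psi\big(\tfrac12\psi(A)+\tfrac12\psi(-A)\big)=-\eta A^2.$$

To multiply $a,b\in[-1,1]$, apply this identity to $A_\pm=a/16\pm b/16$. Subtracting the results gives $\eta(A_+^2-A_-^2)=\eta ab/64$, and $k+6$ doublings give $ab$. All exact intermediate values lie in $[-1,1]$, and all inputs of $\psi$ lie in $[-1/8,1/8]$. The doublings are preceded by a bounded number of operations, each with a bounded Lipschitz constant on $[-4,4]$. So in (b), the output differs from the product of the inputs by $O(e/\eta)$.

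Compute each monomial by starting from 1 and multiplying by one of $x_1,\ldots,x_n,\tau$ at a time. These factors lie in $[-1,1]$, so the errors add. Choose $j$ with $2\sigma\le2^j<4\sigma$. Halve each monomial $j$ times, and form $2^{-j}p_l$ by repeated additions and subtractions. All exact partial sums lie in $[-1/2,1/2]$, and the error in (b) is $O(\sigma e/\eta)$.

Finally, for each $l$, introduce a pair with $y_a=0$ and $y_b=2^{-j}p_l$, and require $P\ge0$. Since $P(0,V)=V$, this states that $p_l\ge0$. Exact evaluation proves (a), and multiplying the accumulated error by $2^j$ proves (b). There are $O(\sigma)$ products and $O(\sigma\log\sigma)$ further operations, which gives the size bound. ∎
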